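# A Short Proof for Competitive Randomized Context-Tree Prediction Under Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Yilmaz and Kozat [1] on predicting a bounded deterministic signal from noisy observations. It states that a randomized predictor on a depth-$D$ context tree, which never sees the clean signal, has expected normalized regret $O(2^{(D+1)/2}/\sqrt n)$ against every partition defined by the tree. We give a short, self-contained proof for the same predictor and learning rate. The identity that makes the selection probabilities sum to one is used a second time, after the weight update, where it yields the loss of the algorithm. The comparison with a partition then follows because a sum of two positive numbers exceeds each of them. The proof needs no mixture or prior over partitions, no auxiliary algorithm, and no outside result.**

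***Index Terms*—Context tree, randomized prediction, regret, noisy observations, elementary proof.**

## I. Introduction

This letter concerns the sequential prediction of an individual signal that can be observed only through noise. The signal $\{x[t]\}_{t\ge1}$ is deterministic and arbitrary, with $|x[t]|\le b_x$. We observe $Y[t]=x[t]+N[t]$, where the $N[t]$ are i.i.d., have mean zero and satisfy $|N[t]|\le b_N$. Thus $|Y[t]|\le b_y\triangleq b_x+b_N$. A prediction $\hat X[t]$ may use only $Y[1],\dots,Y[t-1]$ and independent random draws, but it is charged the unobservable loss $(x[t]-\hat X[t])^2$.

Yilmaz and Kozat [1] showed that a randomized algorithm using $O(D+1)$ operations per sample competes with the doubly exponentially many piecewise predictors on a depth-$D$ context tree. Their proof outline follows the usual analysis of context-tree weighting [2]–[4]. It bounds the regret of an exponentially weighted mixture of all partitions, and refers to [4] for the fact that the efficient algorithm simulates this mixture.

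The simplest earlier approach to such bounds that we know is that of Takimoto, Maruoka and Vovk [5], in the noise-free setting. It replaces the large mixture by a cascade of two-expert aggregating algorithms, one at each inner node. Sleeping-expert methods [6], [7] also have short analyses, but they use different updates and therefore do not give the theorem of [1].

Here we work directly with the number that the algorithm stores at the root. We bound it from above along the current path, and from below on the competing subtree. The individual manipulations are known:

- The path expansion appears in [1], [4], as a way of evaluating the mixture.
- Lower-bounding the recursion node by node is familiar under logarithmic loss (see, e.g., [8]), and it is the multiplicative form of the dynamic programming step of [5].
- The second-order estimate of the exponential is standard [9], and the cancellation of the noise is taken from [1], [10].

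Our observation is that these few lines already form a complete proof, so that neither the mixture nor the cascade has to be constructed.

Section II gives the algorithm, the results and the proofs. Section III compares the argument with the earlier ones.

## II. Algorithm Description and Results

Consider a full binary tree of depth $D$. Each node $\rho$ has a region $\Delta_\rho$. The region of the root is $[-b_y,b_y]$, and the region of an inner node $\rho$ is the disjoint union of the regions of its children $\rho0$ and $\rho1$. At time $t$, the nodes whose regions contain $Y[t-1]$ form a path from the root to a leaf. The initial value $Y[0]\in[-b_y,b_y]$ is fixed arbitrarily.

Each node carries an arbitrary sequential predictor $\hat X_\rho[t]$, which is a function of the past observations with $|\hat X_\rho[t]|\le b$. Its observable loss is

$$\ell_\rho[t]\triangleq(Y[t]-\hat X_\rho[t])^2\in[0,B],\qquad B\triangleq(b_y+b)^2 .$$

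A subtree is *complete* if it contains the root and each of its nodes has either both children or neither child in it. A *partition* $\Omega$ is the set of leaves of a complete subtree. If $\Omega$ has $K$ elements, the subtree has $2K-1<2^{D+1}$ nodes. Exactly one node $\rho(t)\in\Omega$ lies on the path at time $t$, and the partition predicts $\hat X_\Omega[t]\triangleq\hat X_{\rho(t)}[t]$.

The algorithm, shown in Fig. 1, keeps two positive weights at each node, related by

$$F_\rho=\begin{cases}\Gamma_\rho, & \rho\text{ at depth }D,\\[2pt] \tfrac12\Gamma_\rho+\tfrac12F_{\rho0}F_{\rho1}, & \text{otherwise.}\end{cases}\tag{1}$$

We write $F[t]$ for the value of $F_\rho[t]$ at the root.

> **Initialize** $\Gamma_\rho[0]=F_\rho[0]=1$ for all $\rho$, and fix $a>0$.
>
> **For** $t=1,2,\dots$
>
> 1. Let $v_0,\dots,v_D$ be the current path, starting at the root. For $i\ge1$, let $s_i$ be the sibling of $v_i$.
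> 2. Set $h_0=1$ and $h_i=\frac12F_{s_i}[t-1]\,h_{i-1}$. Set $z_i=h_i/2$ for $i<D$, and $z_D=h_D$.
> 3. Output $\hat X[t]=\hat X_{v_i}[t]$ with probability $\eta_i=z_i\Gamma_{v_i}[t-1]/F[t-1]$.
> 4. Observe $Y[t]$. For $i=D,\dots,0$, set $\Gamma_{v_i}[t]=\Gamma_{v_i}[t-1]e^{-a\ell_{v_i}[t]}$ and recompute $F_{v_i}[t]$ by (1). Leave all other nodes unchanged.

Fig. 1. The randomized predictor of [1, Fig. 2]. Remark 1 explains the normalization.

Relation (1) holds at every node at all times. It holds initially, it is enforced on the path, and a node off the path has both children off the path.

**Theorem 1:** *For every signal with $|x[t]|\le b_x$, every $n\ge1$, every $a>0$ and every partition $\Omega$ with $K$ elements, the algorithm of Fig. 1 satisfies*

$$R_n(\Omega)\triangleq E\left[\sum_{t=1}^n(x[t]-\hat X[t])^2-\sum_{t=1}^n(x[t]-\hat X_\Omega[t])^2\right]\le\frac{(2K-1)\ln2}{a}+\frac{aB^2n}{2},\tag{2}$$

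*where the expectation is over the noise and the draws. In particular, the learning rate $a=\sqrt{8\cdot2^{D+1}\ln2/n}$ of [1] gives, for every $\Omega$,*

$$\frac{R_n(\Omega)}{n}\le(1+4B^2)\sqrt{\frac{\ln2}{8}}\;\frac{2^{(D+1)/2}}{\sqrt n}.\tag{3}$$

Inequality (3) is Theorem 1 of [1], with an explicit constant.

For the application to piecewise affine models, put $\boldsymbol u[t]=[Y[t-1]\;\;1]^T$ and $U=\max(1,b_y)$, and fix $\delta>0$. Let node $\rho$ predict

$$\boldsymbol u[t]^T\Big(\delta I+\sum_{l\le t}\boldsymbol u[l]\boldsymbol u[l]^T\Big)^{-1}\sum_{l<t}Y[l]\boldsymbol u[l],\tag{4}$$

clipped to $[-b_y,b_y]$, where both sums run over the times $l$ with $Y[l-1]\in\Delta_\rho$. This is the least squares predictor of [1], with clipping added so that we may take $b=b_y$.

**Corollary 1:** *With these node predictors, for every partition $\Omega$ with $K$ elements and all deterministic $\boldsymbol\theta_\rho\in\mathbb R^2$, which may be tuned to the entire clean signal,*

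$$E\sum_{t=1}^n\Big[(x[t]-\hat X[t])^2-(x[t]-\boldsymbol\theta_{\rho(t)}^T\boldsymbol u[t])^2\Big]\le R_n(\Omega)+\delta\sum_{\rho\in\Omega}\|\boldsymbol\theta_\rho\|^2+2Kb_y^2\ln\Big(1+\frac{nU^2}{\delta}\Big),$$

*where $R_n(\Omega)$ is bounded by Theorem 1 with $B=4b_y^2$.*

**Remark 1:** The pseudocode printed in [1] also halves $z_D$, and it starts from small constants $F_\rho[0]=\epsilon_1$ and $\Gamma_\rho[0]=\epsilon_2$. Read literally, its selection weights need not sum to one. Fig. 1 uses the normalization that the proof in [1] analyzes. The starting values are immaterial: we show after the main proof that the order in (3) holds for any fixed $\epsilon_1,\epsilon_2\in(0,1]$.

**Remark 2:** Zero-mean noise and bounded node predictors are used tacitly in [1], in the noise cancellation and in Hoeffding's inequality, respectively. Neither can be dropped. Take $D=1$ and $x\equiv0$, let both leaves predict $0$, and let $\Omega$ consist of the two leaves. If $N\equiv1$ and the root predicts $1$, then the root is always selected with probability at least $1/2$, so $R_n(\Omega)\ge n/2$. If $N\equiv0$ and the root predicts an arbitrarily large $M$, then the first step alone costs $M^2/2$.

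**Remark 3:** As noted in [1], the horizon need not be known. Reset the weights at each time $2^j$, and use the learning rate for horizon $2^j$ until the next reset. The proof of (2) applies on each block, including the last, incomplete one. Since $\sum_{2^j\le n}2^{j/2}\le(2+\sqrt2)\sqrt n$, this single algorithm satisfies (3) for all $n$, with an extra factor $2+\sqrt2$.

*Proof of Theorem 1:*

*Step 1: the path.* Fix $t$, and let $\tau$ be either $t-1$ or $t$. The siblings $s_i$ are not updated at time $t$. Multiplying (1) at $v_i$ by $h_i$ therefore gives, for both values of $\tau$,

$$h_iF_{v_i}[\tau]=z_i\Gamma_{v_i}[\tau]+h_{i+1}F_{v_{i+1}}[\tau],$$

where the last term is absent for $i=D$. Summing over $i$,

$$F[\tau]=\sum_{i=0}^Dz_i\Gamma_{v_i}[\tau].\tag{5}$$

For $\tau=t-1$ this says that $\sum_i\eta_i=1$. For $\tau=t$ it says that $F[t]/F[t-1]=\sum_i\eta_ie^{-a\ell_{v_i}[t]}$.

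Let $\bar\ell[t]\triangleq\sum_i\eta_i\ell_{v_i}[t]$, which is the conditional mean of $(Y[t]-\hat X[t])^2$ given the observations. Since $\ln w\le w-1$ for $w>0$, and $e^{-u}\le1-u+u^2/2$ for $u\ge0$,

$$\ln\frac{F[t]}{F[t-1]}\le-a\bar\ell[t]+\frac{a^2B^2}{2}.\tag{6}$$

*Step 2: the subtree.* By (1), we have $2F_\rho\ge\Gamma_\rho$ at each leaf of the subtree that defines $\Omega$, and $2F_\rho\ge F_{\rho0}F_{\rho1}$ at each of its inner nodes. Multiply these $2K-1$ inequalities at time $n$. Every $F_\rho$ other than the root's occurs once on each side and cancels, leaving

$$2^{2K-1}F[n]\ge\prod_{\rho\in\Omega}\Gamma_\rho[n]=\exp\Big(-a\sum_{t=1}^n\ell_{\rho(t)}[t]\Big).\tag{7}$$

Summing (6) over $t$, using $F[0]=1$, and comparing with (7) gives

$$\sum_{t=1}^n\big(\bar\ell[t]-\ell_{\rho(t)}[t]\big)\le\frac{(2K-1)\ln2}{a}+\frac{aB^2n}{2}.\tag{8}$$

*Step 3: the noise.* Each of $Z=\hat X[t]$ and $Z=\hat X_\Omega[t]$ is independent of the zero-mean variable $N[t]$, so

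$$E(Y[t]-Z)^2=E(x[t]-Z)^2+E\,N[t]^2.\tag{9}$$

The left side of (8) therefore has expectation $R_n(\Omega)$, which proves (2). Substituting the value of $a$ and using $2K-1<2^{D+1}$ gives (3). □

*Proof of the Claim in Remark 1:* Start from $\epsilon_1,\epsilon_2\in(0,1]$, and let $\epsilon=\min(\epsilon_1,\epsilon_2)$. All weights stay in $(0,1]$, and (1) holds at each node from its first update onward. Hence Step 1 is unchanged, except at times when a leaf is visited for the first time. There are at most $\min(n,2^D)\le\sqrt{2^Dn}$ such times, and at these we allow any node on the path to be selected.

At such a time, the weight $F_\rho$ of the highest newly visited node grows by a factor of at most $1/\epsilon$. By (1), the same is true of each of its ancestors. Thus (6) holds with $aB+\ln(1/\epsilon)$ added to its right side.

In Step 2, the two inequalities hold at every node, visited or not, if $2$ is replaced by $2/\epsilon$. The product in (7) gains a factor $\epsilon_2^K\ge\epsilon^K$, and $F[0]\le1$. Since $K\le2^D$, the bound (2) increases in total by at most

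$$\frac{2^{D+2}\ln(1/\epsilon)}{a}+B\sqrt{2^Dn}.$$

For the learning rate in (3), this is $O(\sqrt{2^{D+1}n})$. □

*Proof of Corollary 1:* We use the following theorem of Vovk [11, Theorem 1]. On any sequence of $T$ examples with regressors in $[-U,U]^d$ and outcomes in $[-b_y,b_y]$, the total square loss of the rule (4) exceeds that of any fixed $\boldsymbol\theta\in\mathbb R^d$ by at most $\delta\|\boldsymbol\theta\|^2+d\,b_y^2\ln(1+TU^2/\delta)$.

Clipping cannot increase the loss on $Y[t]$. Apply the theorem at each $\rho\in\Omega$, with $d=2$ and $T\le n$, and sum over $\Omega$. Take expectations using (9), which also holds for $Z=\boldsymbol\theta_{\rho(t)}^T\boldsymbol u[t]$. Adding $R_n(\Omega)$ to both sides gives the corollary. □

## III. Comparison and Conclusion

Apart from the treatment of the noise, the mixture proof [1]–[4] has four parts:

1. A code length is assigned to every partition, and the resulting prior is shown to sum to one.
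2. An induction identifies the root weight with a weighted sum over all partitions.
3. A further argument identifies $\eta_i$ with the total posterior weight of the partitions that contain $v_i$.
4. The regret of the mixture is bounded with Hoeffding's inequality.

The proof above omits the first three parts and keeps only the telescoping sum (5), which that route also uses. In the fourth part, two calculus inequalities suffice. This last choice affects only the constant: applying Hoeffding's lemma in (6) replaces $B^2/2$ by $B^2/8$, which for $B=1$ is the constant in the outline of [1].

The route through [5] also avoids the sum over partitions. It introduces an aggregating algorithm at each inner node, passes generalized predictions up the tree, and combines the loss bounds of these algorithms by induction. To reach Theorem 1, one must still express the generalized prediction at the root through the probabilities $\eta_i$ and convert it into an expected loss. That remaining work is essentially Step 1. Once Step 1 is done, the cascade, the generalized predictions and the node-level loss bounds can all be replaced by the single product (7).

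In summary, the theorem of Yilmaz and Kozat follows from little more than the check that their algorithm is well defined. That check is identity (5) before the update. The same identity after the update bounds the root weight from above, dropping one term of (1) at each node bounds it from below, and the noise cancels in the difference.
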